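# Optimal Max-Min Fair Bandit Learning without Collision Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-player multi-armed bandit (MP-MAB), $N$ players share $K$ arms for $T$ rounds, and players who pull the same arm collide and earn nothing. We study the heterogeneous max-min fair version, whose goal is a matching that gives the worst-off player the largest possible mean $\gamma^*$. The best known regret bound is $O((N^2+K)\log T/\Delta)$, where $\Delta$ is the gap. It assumes that players observe collisions and can pass estimates to one another. This paper removes both assumptions and lowers the coefficient of $\log T$. In our Quiet Fair Elimination algorithm (QFE), anonymous players know only $K$ and see only their own noisy rewards. Its regret is
$$O\Big(\big(K+N\min\{N,\gamma^*/\Delta\}\big)\frac{\log T}{\Delta}+\frac{N^2\sqrt{\log T\,\log(K\log T)}}{\Delta}\Big),$$
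which is never of larger order than the earlier bound. We also prove that the leading term is optimal over the whole range of gaps, even for a central controller that observes collisions.

## 1. Introduction

The multi-player multi-armed bandit (MP-MAB) is a standard model for radios that share channels with no base station to schedule them. In every round, each of $N$ players pulls one of $K$ arms. A player who is alone on her arm earns a random reward, and players who meet on an arm earn nothing. In the heterogeneous setting the mean of an arm depends on who pulls it, so the players must learn a matching.

A matching with a large total reward can leave one player with very little. Max-min fairness asks instead for a matching whose smallest mean is as large as possible. Bistritz et al. (2020) posed the learning problem, and Leshem (2023) made the dependence on $N$ polynomial. The best bound we know of is due to Wang, Zhang & Li (2025). Their decentralized fair elimination algorithm (DFE) has regret $O((N^2+K)\log T/\Delta)$, and they give a matching lower bound for $\Delta<1/N$.

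Three limitations remain. 1) All these works let a player recognize a collision with certainty, whereas a radio may be unable to tell interference from a weak channel. 2) DFE uses the horizon and assumes that an estimate can be handed to another player in one round. Its bit-by-bit variant needs the collision indicator and a message length chosen from $\Delta$. 3) The lower bound does not cover larger gaps, where the rate turns out not to be optimal.

We address all three with the Quiet Fair Elimination algorithm (QFE). The main obstacle is the cost of communication. Without sensing, sending one bit with error probability $1/T$ takes order $\log T$ rounds of deliberate collisions. An elimination algorithm communicates in each of about $\log T$ epochs, and it cannot simply stop, because no finite sample separates an exact tie from a small gap. A direct conversion of DFE therefore pays $\log^2T$.

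QFE has three ingredients. 1) After each elimination the players enter a cheap monitoring phase. They exchange short, unreliable fingerprints at widely spaced times, and return to reliable communication only if someone objects. Each check works with high probability whatever errors preceded it. 2) An initialization builds a communication network although no arm need be good for all players. 3) At coarse accuracy the players explore by $N$ cyclic shifts, which may pull eliminated pairs but cost less than $N^2$ safe matchings.

**Our Contribution.**

1. Section 3 presents QFE and its regret bound (Theorem 3.1). QFE needs no collision sensing, message channel, player indices or shared randomness. It does not know $N$, $T$, $\gamma^*$ or $\Delta$, and it requires only a variance bound on the noise. Its coefficient of $\log T$ improves on that of DFE by a factor of up to order $N$.
2. Section 4 shows that this coefficient is optimal up to a universal constant for all $N$, $K$ and $\Delta\le\gamma^*\le1/2$ (Theorem 4.1).

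**Related Work.** Boursier & Perchet (2019) used forced collisions to carry messages, and Wang et al. (2020) saved communication by staying silent until a decision changes. For heterogeneous players with sensing, Boursier et al. (2020) handle ties by lengthening the epochs, at regret $(\log T)^{1+\kappa}$. Shi et al. (2021) reach $\log T$ by sending differences of estimates over the noiseless collision channel. For monotone Lipschitz objectives their bound is $\tilde O(NK\log T/\Delta+N^2K\log T)$. Our monitoring phase adapts these ideas to a channel on which a difference can be misread, using random-prime fingerprints (Karp & Rabin, 1987).

Without sensing, logarithmic regret is known for homogeneous players maximizing total reward (Lugosi & Mehrabian, 2022; Shi et al., 2020; Huang et al., 2022; Pacchiano et al., 2023). We borrow error-correcting codes from Shi et al. (2020). From Huang et al. (2022) we borrow the doubling search for a usable arm, the veto by jamming, and a time-slot form of the musical chairs of Rosenski et al. (2016). Their protocol relies on one arm that is good for everybody. Magesh & Veeravalli (2022) treat heterogeneous total reward with non-zero collision rewards, and need a known gap for logarithmic regret. Gan (2026) obtains square-root regret for adversarial rewards without sensing.

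The split of exploration into $N^2$ inner and $K$ outer matchings is due to Wang, Zhang & Li (2025). So is the idea of a lower bound built from quadratically many mutually exclusive pairs. We use median-of-means estimates as in Bubeck et al. (2013).

## 2. Preliminaries

There are $N$ players and $K\ge\max\{N,2\}$ arms, with unknown means $\mu_{i,k}\in[0,1]$. In round $t$, player $i$ pulls arm $k_i(t)$. Let $C_i(t)=1$ if another player pulls the same arm, and $C_i(t)=0$ otherwise. Player $i$ observes only
$$r_i(t)=(1-C_i(t))\,\mu_{i,k_i(t)}+\xi_i(t).$$
Given the past and all current actions, $\xi_i(t)$ has mean zero and variance at most one. This covers 1-sub-gaussian rewards that equal zero on a collision. It also allows collisions to be hidden by noise.

The players start together, run the same program with private coins, and share the arm labels. They know $K$ and nothing else about the instance.

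A matching is an injective map $m:[N]\to[K]$. It *lies in* a family of arm sets $A=(A_i)$ if $m_i\in A_i$ for all $i$. Put $\gamma(m)=\min_i\mu_{i,m_i}$ and $\gamma^*=\max_m\gamma(m)$, and fix an optimal matching $m^*$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\gamma^*-\min_i\,(1-C_i(t))\mu_{i,k_i(t)}\Big).$$
Each round contributes between $0$ and $\gamma^*$, so we assume $\gamma^*>0$.

The gap $\Delta$ is the smallest positive number among $\gamma^*$ and the differences $\gamma^*-\gamma(m)$. It is at least the gap $\min\{\gamma^*-\mu_{i,k}:\mu_{i,k}<\gamma^*\}$ used for DFE. We write $x\lesssim y$ if $x\le cy$ for a universal constant $c$.

## 3. Quiet Fair Elimination Algorithm

We describe one run with a known horizon $T\ge\max\{K,16\}$. QFE performs successive runs with horizons $(8K)^{2^n}$, $n=0,1,\dots$. A run uses the parameters
$$L=\log T,\qquad \ell=\log(KL),\qquad \beta=\max\{2,(L/\ell)^{1/4}\},\qquad P=\lceil100(KL)^8\rceil .$$

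An *operation* is the estimation of one mean or the reception of one message. A *strong* operation fails with probability at most $T^{-4}$, and a *weak* one with probability at most $1/P$. Their costs scale with $L$ and $\ell$ respectively.

**Algorithm 1** Quiet Fair Elimination (one run, cut off after $T$ rounds)

1. Initialize (Section 3.1).
2. Build a plan in which all arms are allowed (Section 3.2).
3. For $s=0,1,2,\dots$:
   - Run elimination phase $s$ (Section 3.3).
   - If $s=0$ or a pair was dropped, rebuild the plan and monitor it until some player objects (Section 3.4).

### 3.1. Initialization and Communication

The initialization is given in Appendix E. All players finish it in the same round, holding distinct ranks in $[N]$, which we use as their names. They all know $N$, a number $g$, and a *base matching* $b$ with
$$g\le\gamma(b)\le\gamma^*\le14g. \tag{1}$$
Later base matchings will satisfy $\gamma(b)\ge g/2$.

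Player $i$ sends a binary codeword to player $j$ by pulling $b_j$ during each 1 and $b_i$ during each 0. Everyone who is not sending stays on her base arm. The all-zero codeword is the *blank* message, so the players simply play $b$ when all messages are blank.

Disjoint pairs can communicate simultaneously. A round-robin tournament thus lets every player send a message to every other in at most $2N$ steps, and we call this an *exchange*. By Lemma B.1 and (1), an exchange of $d$-bit messages
$$\text{lasts } O\big(N(d+\lambda)/g^2\big)\text{ rounds and has regret } O\big(N(d+\lambda)/g\big), \tag{2}$$
where $\lambda=L$ if it is strong and $\lambda=\ell$ if it is weak.

Put $\bar\mu_{i,k}=\min\{\mu_{i,k},14g\}$. By (1), this clipping changes the value of no matching. An *estimate at resolution $\epsilon$* is an estimate of accuracy $\epsilon/2$ from fresh samples, clipped to $[0,14g]$ and rounded to the nearest multiple of $\epsilon$. Unless it fails, it is within $\epsilon$ of $\bar\mu_{i,k}$.

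### 3.2. Exploration Plan

Suppose player $i$ holds a set $B_i$ of allowed arms, and the base matching $b$ lies in $B$. Let $U=\{b_1,\dots,b_N\}$. Player $i$ publishes the set $D_i$ consisting of $B_i\cap U$ and the first $\min\{N,|B_i|\}$ arms of $B_i$. For the first plan $B_i=[K]$, so nothing has to be sent.

The *plan* consists of the following matchings, at most $N^2+K+1$ in all.

- The base matching $b$.
- The $K$ *outer* matchings. In the $u$-th, player $i$ pulls the arm $k\equiv i+u\pmod K$ if $k\in B_i\setminus U$, and pulls $b_i$ otherwise.
- The *inner* matchings. For each $i$ and $k\in D_i\cap U$, take the lexicographically first matching in $D$ that contains $(i,k)$, if there is one.

Each player can compute her own part of the plan. Her *active set* $A_i\subseteq B_i$ is the set of arms she pulls in it. The *excess* of the plan is
$$\delta=\gamma^*-\min_{i,\;k\in A_i}\mu_{i,k}.$$
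It equals the largest regret of a matching in the plan, so $\delta=0$ or $\delta\ge\Delta$.

We also use the $N$ *shifts* $i\mapsto b_{i+u}$, with indices modulo $N$. They cover all of $[N]\times U$ and are not part of the plan.

### 3.3. Elimination Phase

Phase $s$ has resolution $\epsilon_s=2^{-s}g/10$.

1. The players play each outer matching $\Theta(L/\epsilon_s^2)$ times. They do the same with each shift if $N\epsilon_s\ge g$, and with each inner matching otherwise. This gives strong estimates $\hat\mu_{i,k}$ at resolution $\epsilon_s$ for all active pairs.
2. In a strong exchange, player $i$ publishes her $\min\{N,|A_i|\}$ empirically best active arms and their estimates. Everyone computes the max-min value $\hat\gamma$ of the published estimates and the first matching $b'$ attaining it.
3. Player $i$ sets $B_i=\{k\in A_i:\hat\mu_{i,k}\ge\hat\gamma-3\epsilon_s\}$. Her other active pairs are *dropped*. In a second strong exchange she says whether she dropped a pair, and publishes $D_i$ for the base $b'$.

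If $s=0$ or a pair was dropped, the plan is rebuilt from $B$ and $b'$. Otherwise the plan and its base are kept.

### 3.4. Monitoring Phase

This phase tests whether some matching is strictly better than the worst active pair. It consists of *checks* $h=1,2,\dots$ at resolutions $\eta_h=g\beta^{-h}$, with $\eta_0=g$.

Player $i$ keeps a guess $y_{i,j}$ of the smallest active mean of each player $j$, and a set $Z_i$ of reported arms. Player 1 keeps a record $Z'_j$ of each $Z_j$, with $Z'_1=Z_1$. At the start of the phase all guesses are $0$ and all sets are empty. Write $\langle Z\rangle=\sum_{k\in Z}2^{k-1}$.

**Algorithm 2** Check $h$

1. **Sample.** Play each matching of the plan $\Theta(\ell/\eta_h^2)$ times, and form weak estimates $\hat\mu_{i,k}$ at resolution $\eta_h$. Player $j$ computes the integer $q_j=\min_{k\in A_j}\hat\mu_{j,k}/\eta_h$ and sets $y_{j,j}=q_j\eta_h$.
2. **Compare.** Player $j$ draws $p_j$ uniformly from the first $P$ primes. In a weak exchange she sends $p_j$, $q_j\bmod p_j$ and $\langle Z_j\rangle\bmod p_j$, which take $O(\ell)$ bits.
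   - Player $i\ne j$ looks for integers $q$ with the received residue in the *window* $|q\eta_h-y_{i,j}|\le15\eta_{h-1}$.
   - If there is exactly one, she sets $y_{i,j}=q\eta_h$. Otherwise, or if the message is malformed, she *objects*.
   - Player 1 also objects if $\langle Z'_j\rangle$ does not have the received residue.
3. **Report.** Let $E_i=\{k\in A_i:\hat\mu_{i,k}>\min_jy_{i,j}+2\eta_h\}$. Player $i$ adds arms of $E_i\setminus Z_i$ to $Z_i$ until none is left or $|Z_i|=N$.
   - Each player $i\ne1$ has $N$ reserved steps for weak messages to player 1. She sends one newly added arm per step, and blanks in the remaining steps.
   - Player 1 adds the arms she decodes to $Z'_i$, and objects if a matching lies in $Z'$.
4. **Vote.** In a strong exchange, objecting players send a non-blank message and the others send blanks. The phase ends if anyone objected.

### 3.5. Analysis and Discussion

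Our main result follows. Its proof is in Appendix B.

**Theorem 3.1.** *There is a universal constant $c$ such that, for every instance of Section 2 and every $T\ge\max\{K,3\}$, QFE satisfies*
$$R(T)\le c\Big(K+N\min\Big\{N,\frac{\gamma^*}{\Delta}\Big\}\Big)\frac{\log T}{\Delta}+c\,\frac{N^2\sqrt{\log T\,\log(K\log T)}}{\Delta}.$$
*In particular, $R(T)\lesssim(N^2+K)\log T/\Delta$ for every $T\ge2$.*

*Remark 1.* The last statement is the rate of Theorem 3.1 of Wang, Zhang & Li (2025), obtained without sensing or a message channel and with no added term. It allows ties and zero means. Their proof also uses the normalization $\mu_{i,k}\le1$, since it charges a failed confidence event one unit per round.

*Remark 2.* When $K=N$ and $\Delta$ is a constant fraction of $\gamma^*$, the coefficient of $\log T$ falls from $N^2/\Delta$ to $N/\Delta$. Because of the second term, this gain appears only for long horizons. Our constant $c$ is also much larger than that of DFE, and we have not tried to reduce it.

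*Remark 3.* The spacing of the checks is what avoids $\log^2T$. For fixed $K$, a monitoring phase has $O(\log T/\log\log T)$ checks with messages of $O(\log\log T)$ bits. The wide spacing delays the detection of a bad pair by a factor $\beta^2$. This is affordable because weak estimates need only an $O(\ell/L)$ fraction of the usual samples.

## 4. Regret Lower Bound

In this section the noise is independent and standard Gaussian. A policy is *uniformly consistent* if $R(T)=o(T^\alpha)$ for every $\alpha>0$ and every $\mu\in[0,1]^{N\times K}$. It may be centralized and may observe collisions.

**Theorem 4.1.** *Let $K\ge\max\{N,2\}$ and $0<\Delta\le\gamma\le1/2$. There is an instance with $\gamma^*=\gamma$ and gap $\Delta$ on which every uniformly consistent policy satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{K+N\min\{N,\gamma/\Delta\}}{36\,\Delta}.$$

We give the main construction here and finish the proof in Appendix C. For $N\ge3$, let $n=\lfloor(N-1)/2\rfloor$, $I=\{2,\dots,n+1\}$ and $J=\{n+2,\dots,2n+1\}$. The means are as follows.

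- The pair $(1,1)$ has mean $\gamma$.
- The pairs $(i,i)$ for $i\ne1$, $(1,i)$ for $i\in I$, and $(j,1)$ for $j\in J$ have mean $2\gamma$.
- The $n^2$ *test pairs* $(i,j)\in I\times J$ have mean $\gamma-\Delta$.
- All other pairs have mean $0$.

*Claim 1.* A matching of positive value contains at most one test pair. If it contains none, its value is $\gamma$.

*Proof.* If the test pair $(i,j)$ is used, player $j$ has lost arm $j$ and must pull arm 1. Two test pairs would send two players to arm 1. If no test pair is used, every $i\in I$ pulls arm $i$, so player 1 must pull arm 1. All other pairs used then have mean $2\gamma$. ∎

Hence $\gamma^*=\gamma$, attained by the identity. A policy can sample the test pairs one at a time at cost $\Delta$ each, or up to $n$ at a time at cost $\gamma$. The minimum in Theorem 4.1 is the cheaper of these options.

## 5. Conclusion

Max-min fair matchings can be learned from noisy rewards alone, at the worst-case logarithmic rate of a central controller. The optimal coefficient of $\log T$ has order $(K+N\min\{N,\gamma^*/\Delta\})/\Delta$. We do not know whether the factor $N^2$ in the lower-order term is necessary. Players without a common clock are a further open case.

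# Appendix

## A. Notation

| Symbol | Meaning |
|---|---|
| $g$, $b$ | common scale and base matching |
| $A_i$, $\delta$ | active set of player $i$ and excess of the plan |
| $\epsilon_s$, $\eta_h$ | resolutions of elimination phase $s$ and check $h$ |
| $W$ | $KL+N^2\sqrt{\ell L}$ |
| $\rho$ | $(KL)^{-6}$ |
| $S$ | smallest $s\ge0$ with $5\epsilon_s<\Delta$ |

## B. Proof for Section 3

We use four auxiliary lemmas. The first three are proved in Appendix D and the fourth in Appendix E.

**Lemma B.1.** *Let $\lambda,\sigma\ge1$ and $0<\epsilon,a\le1$.*

*(i) Suppose observations have conditional mean $\mu$ and conditional variance at most $\sigma^2$. Then $\Theta(\sigma^2\lambda/\epsilon^2)$ of them give an estimate within $\epsilon$ of $\mu$, except with probability $e^{-\lambda}$. The number used is at least $\epsilon^{-2}$.*

*(ii) A player listening on an arm of mean at least $a$ can receive a $d$-bit message or a blank in $O((d+\lambda)/a^2)$ rounds, with error probability at most $e^{-\lambda}$. A blank is sent by staying off the arm. With the same guarantee she can distinguish a blank from a **flag**, in which one or more other players occupy her arm throughout.*

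**Lemma B.2.** *Let $D_i\subseteq E_i\subseteq[K]$, where for each $i$ either $D_i=E_i$ or $|D_i|\ge N$. For every matching $m$ in $E$ there is a matching $m'$ in $D$ with $m'_i=m_i$ whenever $m_i\in D_i$.*

**Lemma B.3.** *We have $1\le\ell\le2L$, $\beta\le L$, $\ell\beta^2\lesssim\sqrt{\ell L}$ and $N\ell L/\log\beta\lesssim W$.*

For the analysis, we stop a run as soon as a strong operation fails. Until then the players follow a common schedule, because changes of schedule are agreed through strong operations only. Lemma B.1 therefore applies to each operation given the history at its start.

A player starts at most $K$ operations in a round. The run is thus stopped with probability at most $NKT\cdot T^{-4}\le1/T$, and the expected regret that we ignore is at most $1$. All statements below concern the stopped run.

**Lemma B.4.** *The initialization has expected regret $O(W/\gamma^*)$. If it finishes, its output is as described in Section 3.1.*

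### B.1. Elimination Phases

**Lemma B.5.** *The matching $m^*$ always lies in $A$, and $\gamma(b)\ge g/2$. Moreover:*

*(a) every pair dropped in phase $s$ has mean less than $\gamma^*-\epsilon_s$;*

*(b) the plan in force after phase $s$ has $\delta\le5\epsilon_s$;*

*(c) the regret of phase $s$ is $O\big((N\min\{N,g/\epsilon_s\}L+W)/\epsilon_s\big)$.*

*Proof.* We first show that every matching $m$ in $B$ lies in the active sets of the plan built from $B$. If $m_i\notin U$, an outer matching contains $(i,m_i)$. If $m_i\in U$, then $m_i\in D_i$, and Lemma B.2 gives a matching in $D$ containing $(i,m_i)$. An inner matching therefore contains this pair.

In particular, $m^*$ lies in $A$ for the first plan. Every matching of a plan lies in $B$, so the same argument shows that step 1 samples every active pair.

Now suppose $m^*$ lies in $A$ at the start of phase $s$. For a threshold $\theta$, apply Lemma B.2 to the sets $\{k\in A_i:\hat\mu_{i,k}\ge\theta\}$ and their published parts. This shows that $\hat\gamma$ is the max-min value of $\hat\mu$ over all of $A$. Hence $|\hat\gamma-\gamma^*|\le\epsilon_s$.

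A dropped pair has $\bar\mu_{i,k}<\hat\gamma-2\epsilon_s\le\gamma^*-\epsilon_s$. It is unaffected by clipping, which proves (a) and shows that $m^*$ survives. A retained pair has $\mu_{i,k}\ge\hat\gamma-4\epsilon_s\ge\gamma^*-5\epsilon_s$, which proves (b). The matching $b'$ is retained, so $\gamma(b')\ge\gamma^*-g/2\ge g/2$.

By (1) and (b), the excess at the start of phase $s$ is at most $140\epsilon_s$. The outer matchings therefore cost $O(KL/\epsilon_s)$, and the inner ones cost $O(N^2L/\epsilon_s)$. The shifts cost $O(NgL/\epsilon_s^2)$ and replace the inner matchings exactly when $g/\epsilon_s\le N$.

The messages have $O(N(\log K+s))$ bits. By (2), the two exchanges cost $O((1+s)W/g)$, which is $O(W/\epsilon_s)$. This proves (c). ∎

### B.2. Monitoring Phases

Call a completed check *clean* if all its weak operations succeed and, in step 2, no $p_j$ divides a nonzero number of either of these forms:

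- $q-q_j$, where $q$ is in some player's window for $j$;
- $\langle Z_j\rangle-\langle Z'_j\rangle$.

Call it *faulty* otherwise.

**Lemma B.6.** *Given any history at its start, a check is faulty with probability at most $\rho$.*

*Proof.* Check $h$ can be completed only if $\beta^{2h}\le\eta_h^{-2}\le T$. Whatever errors occurred earlier, every $q$ in a window satisfies $|q|\eta_h\le15\sum_{u\ge0}\eta_u\le30g$. Also $0\le q_j\eta_h\le15g$. Thus $|q-q_j|\le45\sqrt T$, and a nonzero difference has at most $\log_2(45\sqrt T)\le3L$ prime divisors.

A window contains at most $31\beta\le31L$ integers. A nonzero $\langle Z_j\rangle-\langle Z'_j\rangle$ has at most $K$ prime divisors. All these numbers are fixed before $p_j$ is drawn. Finally, a check has at most $3K^2$ weak operations. A union bound gives $(93K^2L^2+K^2+3K^2)/P\le\rho$. ∎

**Lemma B.7.** *Consider a monitoring phase whose plan has excess $\delta$.*

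*(a) If $\delta=0$ and no check is faulty, the phase lasts until the run ends.*

*(b) If $4\eta_h<\delta$ and check $h$ is clean, some player objects in it, whatever happened in earlier checks.*

*(c) Given the history at its start, the expected regret of the phase is $O(W/g)$ if $\delta=0$, and $O(W/\delta)$ if $\delta>0$.*

*Proof.* Let $x_j=\min_{k\in A_j}\bar\mu_{j,k}$, so that $x:=\min_jx_j=\gamma^*-\delta$. In a clean check, $|q_j\eta_h-x_j|\le\eta_h$.

(a) We show by induction that every check ends with $y_{i,j}=q_j\eta_h$ and $Z'=Z$. For $h=1$, the integer $q_j$ is in the window because $0\le q_j\eta_1\le15\eta_0$. For $h>1$, it is in the window because the previous guess is within $\eta_{h-1}+\eta_h$ of $q_j\eta_h$. By cleanliness it is the only candidate, and the reports arrive correctly. So nobody objects in step 2.

Every $k\in E_i$ then satisfies
$$\mu_{i,k}\ge\hat\mu_{i,k}-\eta_h>\min_jy_{i,j}+\eta_h\ge x=\gamma^*.$$
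A matching in $Z$ would have value above $\gamma^*$, so nobody objects in step 3.

(b) Suppose nobody objects in step 2. Each accepted $q$ lies in a window and is congruent to $q_j$, so cleanliness forces $q=q_j$. In the same way $Z'=Z$ before step 3, and hence also after it. Every pair of $m^*$ is active and satisfies
$$\hat\mu_{i,m^*_i}\ge\gamma^*-\eta_h>x+3\eta_h\ge\min_jy_{i,j}+2\eta_h .$$
After step 3, each $i$ therefore has $m^*_i\in Z_i$ or $|Z_i|=N$. Lemma B.2, applied to $Z_i\subseteq Z_i\cup\{m_i^*\}$, gives a matching in $Z=Z'$. So player 1 objects.

(c) We first bound the regret of the steps in which a non-blank message is sent.

- The phase has $O(L/\log\beta)$ checks, and step 2 costs $O(N\ell/g)$ in each.
- Step 3 carries at most $N^2$ non-blank messages in the whole phase, each costing $O(\ell/g)$.
- Step 4 carries non-blank messages in at most one check, costing $O(NL/g)$.

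By Lemma B.3 these costs sum to $O(W/g)$. In every other round a matching of the plan is played, at cost at most $\delta$. This settles the case $\delta=0$.

Now let $\delta>0$, and recall from Lemma B.5(b) that $\delta\le g/2$. Check $h$ lasts $O\big((N^2+K)\ell/\eta_h^2+NL/g^2\big)$ rounds. Let $h_0$ be the first $h$ with $4\eta_h<\delta$. Then $\eta_{h_0}\ge\delta/(4\beta)$ and $h_0\le\beta^{h_0-1}\le4g/\delta$.

By (b) and Lemma B.6, check $h_0+u$ begins with probability at most $\rho^u$. Since $\rho\beta^2\le1/2$, the expected duration of the phase is
$$O\Big(\frac{(N^2+K)\ell\beta^2}{\delta^2}+\frac{g}{\delta}\cdot\frac{NL}{g^2}\Big).$$
Multiplying by $\delta$ and applying Lemma B.3 gives $O(W/\delta)$. ∎

### B.3. Proof for Theorem 3.1

Consider one run. The definition of $S$ gives $\epsilon_S\ge\Delta/10$ if $S>0$, and (1) gives $\epsilon_0\ge\Delta/140$. Hence
$$\sum_{s\le S}\frac1{\epsilon_s}\le\frac{280}{\Delta}. \tag{3}$$
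By Lemma B.5(b), the excess after phase $S$ is below $\Delta$, so it is zero. We split the regret into four parts.

*Initialization.* By Lemma B.4 and $\Delta\le\gamma^*$, it costs $O(W/\Delta)$.

*Elimination phases $s\le S$.* By Lemma B.5(c), (3) and $g\le\gamma^*$, together they cost
$$O\Big(\frac{N\min\{N,\gamma^*/\Delta\}L+W}{\Delta}\Big). \tag{4}$$

*Monitoring phases.* Once the excess is zero, no pair is dropped again. So at most one monitoring phase has $\delta=0$, and it costs $O(W/g)=O(W/\Delta)$.

Next take a monitoring phase with $\delta>0$ that is not the last monitoring phase. Its plan stays in force until some elimination phase $s$ drops a pair. Then $s\le S$, and $\delta>\epsilon_s$ by Lemma B.5(a). Different monitoring phases give different values of $s$. The last monitoring phase has $\delta=0$ or $\delta\ge\Delta$.

By (3), the sum of $1/\delta$ over all monitoring phases with $\delta>0$ is therefore at most $281/\Delta$ on every sample path. Lemma B.7(c) and the tower property bound their expected cost by $O(W/\Delta)$.

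*Elimination phases $s>S$.* The plan in force after phase $S$ has zero excess, and a monitoring phase began when it was built. By Lemma B.7(a), phase $S+1$ can begin only if some check is faulty.

Phase $s$ lasts at least $4^s$ rounds, so a run has $O(L)$ elimination phases and $O(L^2)$ checks. Some check is faulty with probability $O(L^2\rho)$.

In a phase $s>S$, the matchings of the plan cost nothing. Shifts are used only if $\epsilon_s\ge g/N$, and then cost $O(N^3L/g)$. The exchanges cost $O(LW/g)=O(K^2L^2/g)$. The expected cost of all these phases is thus
$$O\big(L^2\rho\cdot L\cdot K^3L^2/g\big)=O(1/g)=O(1/\Delta).$$

Adding the four parts shows that (4) bounds the regret of one run.

Finally, let $T\ge\max\{K,3\}$ be the true horizon. The last run begun has horizon at most $\max\{8K,T^2\}$. Its parameters satisfy $L\lesssim\log T$ and $\ell\lesssim\log(K\log T)$. Since $L$ doubles from one run to the next, the bounds (4) sum to a constant times the last one. This proves the first statement.

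The second statement follows because $\log(K\log T)\le2\log T$ when $T\ge K$, and $R(T)\le K$ when $T\le K$. ∎

## C. Proof for Section 4

**Lemma C.1.** *Suppose $\gamma^*=\gamma$. Let the pair $e$ have mean $\gamma-\Delta$ and belong to a matching whose other pairs have mean $2\gamma$. Under a uniformly consistent policy, the number $n_e$ of rounds that use $e$ satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E[n_e]}{\log T}\ge\frac1{2\Delta^2}.$$

*Proof.* Raise the mean of $e$ to $\gamma+\Delta$, and use primes for the new instance. In the original instance, every round that uses $e$ costs at least $\Delta$. In the new one, every round that does not use $e$ costs at least $\Delta$. The chain rule gives $\mathrm{KL}(\mathbb P,\mathbb P')\le2\Delta^2\,\mathbb E[n_e]$.

The Bretagnolle–Huber inequality states that $\mathbb P(F)+\mathbb P'(F^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P,\mathbb P'))$ for every event $F$ (Lattimore & Szepesvári, 2020, Theorem 14.2). With $F=\{n_e\ge T/2\}$, it gives
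$$R(T)+R'(T)\ge\frac{T\Delta}{4}\exp\big(-2\Delta^2\,\mathbb E[n_e]\big).$$
The left side is $o(T^\alpha)$ for every $\alpha>0$. Taking logarithms proves the lemma. ∎

### C.1. Proof for Theorem 4.1

Put $Q=N\min\{N,\gamma/\Delta\}$. We use two instances.

In the first, player 1 has mean $\gamma$ on arm 1 and $\gamma-\Delta$ on the other arms. Every other player has mean $2\gamma$ on all arms. Lemma C.1 applies to the $K-1$ pairs $(1,k)$ with $k\ne1$, and a round uses at most one of them. Hence
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{K-1}{2\Delta}\ge\frac{K}{4\Delta}.$$
If $N\le2$, then $Q\le2K$ and the theorem follows.

For $N\ge3$, the second instance is the one in Section 4. Lemma C.1 applies to each test pair $(i,j)$, through the matching $1\mapsto i$, $i\mapsto j$, $j\mapsto1$ that fixes everyone else. This matching also shows that the gap is $\Delta$.

A round uses at most $n$ test pairs. It costs at least $\Delta$ if it uses one, and by Claim 1 it costs $\gamma$ if it uses more. Each use of a test pair can therefore be charged $\min\{\Delta,\gamma/n\}$. Since $n\ge N/4$,
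$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{n^2\min\{\Delta,\gamma/n\}}{2\Delta^2}\ge\frac{Q}{32\Delta}.$$
Choose the instance with the larger bound, and note that $\max\{K/4,Q/32\}\ge(K+Q)/36$. ∎

## D. Proof for Technical Lemmas

### D.1. Proof for Lemma B.1

Suppose each of $n$ successive events has conditional probability at most $\theta$ given the past. By a union bound over subsets, at least $u$ of them occur with probability at most $2^n\theta^u$.

(i) Form $n$ blocks of $\lceil16\sigma^2/\epsilon^2\rceil$ observations and take a median of the block averages. The centered observations are martingale differences. By Chebyshev's inequality, each average errs by more than $\epsilon$ with conditional probability at most $1/16$. The median therefore errs with probability at most $2^n16^{-n/2}=2^{-n}$. Take $n=\lceil2\lambda\rceil$.

(ii) Each symbol lasts $\lceil2^{18}/a^2\rceil$ rounds. The listener reads 1 if her average reward is below $a/2$, and 0 otherwise. By Chebyshev's inequality, she misreads with conditional probability at most $2^{-16}$.

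A Hamming ball of radius $n/4$ in $\{0,1\}^n$ has at most $2^{5n/6}$ points. Choosing words greedily, starting from zero, thus gives at least $2^{n/6}$ codewords at pairwise distance at least $n/4$. This is the Gilbert–Varshamov construction.

Nearest-codeword decoding fails only if at least $n/8$ symbols are misread, which has probability at most $2^n2^{-2n}=2^{-n}$. Take $n=\lceil6(d+1)+2\lambda\rceil$. For a flag, use the code $\{0^n,1^n\}$. ∎

### D.2. Proof for Lemma B.2

Keep $m_i$ for every player with $m_i\in D_i$. Each remaining player has $D_i\ne E_i$, and so $|D_i|\ge N$. Assign these players one at a time. At most $N-1$ arms are taken at each step, so $D_i$ contains a free arm. ∎

### D.3. Proof for Lemma B.3

The first two claims follow from $T\ge\max\{K,16\}$ and $K\ge2$. The third holds because $\ell\beta^2=\max\{4\ell,\sqrt{\ell L}\}$.

For the fourth, suppose first that $L\ge K$. Then $\ell\le2\log L$, so $\log\beta\gtrsim\log L\ge\ell/2$. Hence $N\ell L/\log\beta\lesssim NL\le W$.

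If $L<K$, then $\ell\le2\log K$ and $\ell^3L\lesssim K^2$. By the AM–GM inequality, $W\ge2NK^{1/2}L^{3/4}\ell^{1/4}\gtrsim N\ell L$. Since $\beta\ge2$, the claim follows. ∎

## E. Details of Initialization Phase

The players make *attempts* at scales $a=1/2,1/4,\dots$ until one succeeds. Each attempt starts afresh and has six steps.

**Step 1: homes.** Every player pulls uniformly random arms for $\Theta(KL/a^2)$ rounds. The variable $K\,\mathbf 1\{k_i(t)=k\}\,r_i(t)$ has conditional mean $\pi\mu_{i,k}$, where $\pi=(1-1/K)^{N-1}\in[1/e,1]$. Its conditional second moment is at most $2K$. Lemma B.1(i) therefore gives strong estimates $w_{i,k}$ with
$$\mu_{i,k}/e-a\le w_{i,k}\le\mu_{i,k}+a. \tag{5}$$
Player $i$ takes as her *home* an arm with $w_{i,k}\ge2a$, whose mean is then at least $a$. If there is no such arm, she is a *dropout*. Several players may have the same home.

In the remaining steps, all operations are strong and a player listens only at her home. A player is *idle* unless she is listening, flagging or sending a 1.

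Idling is simulated by playing each round twice. Idle players pull arm 1 in the first copy and arm 2 in the second, while the others pull their intended arm in both. A listener on arm 1 uses the second copy, and every other listener uses the first. Idle players thus never disturb a listener.

A *slot* is the time for one message of $O(\log K)$ bits, namely $O(L/a^2)$ rounds.

**Step 2: seats.** There are frames $f=0,\dots,\lfloor\log_4K\rfloor$, and frame $f$ has $M_f=\lceil128K2^{-f}\rceil$ slots. This makes $O(K)$ slots in all.

In each frame, every unseated player who has a home listens in one uniformly random slot. Another listener on the same arm appears to her as a flag. If she detects no flag, the slot becomes her *seat*. Players still unseated at the end become dropouts. The seated players with a common home form a *group*, and their seats are distinct.

**Step 3: captains.** The slots of Step 2 are replayed. Each seated player listens in her seat and flags her home in all later slots. She becomes a *captain* if she detects no flag. Each group gets exactly one captain, namely its member with the earliest seat.

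**Step 4: leader.** There are $K$ slots. In slot $k$ the captain with home $k$, if any, listens. All dropouts, and all captains whose home is smaller than $k$, flag arm $k$. A captain who detects no flag becomes the *leader*. There is no leader if a dropout exists, and exactly one otherwise.

**Step 5: ranks.** This step uses two kinds of passes, each of $O(K)$ slots.

- A *down pass* begins with $K$ slots, in the $k$-th of which the leader sends on arm $k$ to its captain. The seats are then replayed, and each other member of a group listens to her captain in her own seat.
- An *up pass* begins with a replay of the seats, in which each such member sends in her own seat while her captain listens. Then come $K$ slots, in the $k$-th of which the captain with home $k$ sends on the leader's home.

In a first down pass, the leader sends the label of her home in every slot, and the captains repeat what they received in every slot. If there is no leader, all seated players receive blanks. They and the dropouts then abandon the attempt at the end of this pass.

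Otherwise, an up pass tells each captain which seats are occupied and tells the leader the size of each group. In a second down pass, the leader sends $N$ and disjoint intervals of ranks to the captains, who pass on $N$ and individual ranks. The leader now knows the home of every rank, and everyone knows her home.

**Step 6: base matching.** The following test is run for $z=a,2a,4a,\dots$. Let $F_i(z)=\{k:w_{i,k}\ge2z\}$. In rank order, each player sends the leader $\min\{N,|F_i(z)|\}$ arms of $F_i(z)$. The leader then sends every player, in turn, the first matching in these lists, or the word "none".

The tests stop at the first "none". If this happens at $z=a$, the attempt is abandoned. Otherwise the attempt succeeds, $g$ is the last successful $z$, and $b$ is its matching.

### E.1. Proof for Lemma B.4

By (5), a matching found at threshold $z$ has value at least $2z-a\ge z$. Hence $g\le\gamma(b)$. The test at $2g$ fails, so by Lemma B.2 some pair of $m^*$ has $w_{i,k}<4g$. Then (5) gives $\gamma^*\le e(4g+a)\le14g$. This proves (1).

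Every successful $z$ is at most $\gamma^*$, so an attempt runs at most $1+\gamma^*/a$ tests. Each test lasts $O(N(N\log K+L)/a^2)$ rounds, and Steps 1–5 last $O(KL/a^2)$ rounds. The regret of an attempt is therefore
$$O\Big(\frac{\gamma^*W}{a^2}\Big(1+\frac{\gamma^*}{a}\Big)\Big). \tag{6}$$

Suppose $a\le\gamma^*/9$. By (5), every pair of $m^*$ has $w_{i,k}\ge2a$. So every player has a home, and by Lemma B.2 the attempt succeeds provided that everyone is seated.

Let $n_f$ be the number of unseated players before frame $f$. A player stays unseated only if another player picks her slot, so $\mathbb E[n_{f+1}\mid n_f]\le n_f^2/M_f$. If $n_f\le K4^{-f}$, Markov's inequality gives
$$\mathbb P\big(n_{f+1}>K4^{-f-1}\mid n_f\big)\le2^{-f}/32 .$$
We have $n_0\le K$, and $K4^{-f-1}<1$ for the last frame. Summing over $f$, the attempt is abandoned with probability at most $1/16$.

Let $a_0$ be the first scale that is at most $\gamma^*/9$, so that $a_0>\gamma^*/18$. By (6), the attempts down to scale $a_0$ cost $O(W/\gamma^*)$ in total. The $u$-th attempt after that takes place with probability at most $16^{-u}$ and costs $O(8^uW/\gamma^*)$. Summing over $u$ proves the lemma. ∎
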